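\documentclass[letterpaper,10pt]{IEEEtran}

\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[mathscr]{euscript}
\usepackage[sort,compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand*\M{\mathcal{M}}
\newcommand*\hM{\hat{\mathcal{M}}}
\newcommand*\B{\mathscr{B}}
\newcommand*\hB{\hat{\mathscr{B}}}
\newcommand*\D{\mathscr{D}}
\newcommand*\Vs{V^{\star}}
\newcommand*\hV{\hat V^{\star}}
\newcommand*\ps{{\pi^{\star}}}
\newcommand*\hp{{\hat\pi^{\star}}}
\newcommand*\hmu{{\hat\mu^{\star}}}

\begin{document}
\title{A short proof of the model approximation bounds for MDPs with unbounded per-step cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policy that is optimal for an approximate model of a discounted Markov decision process is run on the true model. How much performance is lost? Bozkurt, Mahajan, Nayyar, and Ouyang gave four weighted-norm bounds on this loss, which allow unbounded costs and require stability of only a few policies. We derive all four from one telescoping sum, without a fixed point theorem. The shorter argument also removes a hypothesis from one bound and lowers a constant in another. Two-state examples show that the resulting bounds can all be equalities at once, and that the one extra hypothesis that remains cannot be dropped.
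\end{abstract}

\section{Introduction}
Controllers for Markov decision processes (MDPs) are usually computed from an inexact model. Suppose that a policy $\hp$ is optimal for such a model $\hM$, while the system follows a model $\M$. How far is the cost $V^{\hp}$ that it incurs from the optimal cost $\Vs$ of $\M$?

Bounds on this loss go back at least to Whitt~\cite{whitt}. \'Avila Pires and Szepesv\'ari~\cite{pires} measured it in weighted norms for models with bounded rewards. For unbounded costs, the usual weighted-norm theory imposes a drift condition on every action~\cite{hll}. The main theorem of Bozkurt, Mahajan, Nayyar, and Ouyang~\cite[Theorem~1]{bmno} imposes it on only two or three policies, and bounds the loss by what they call Bellman mismatch functionals. Their proof, which is the only one we know of at this generality, first develops separate bounds on a policy error and a value error. The sup-norm analysis of Zhou, Song, and Y\"uksel~\cite{zhou} is organized around the same two errors.

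A related line of work studies a single model and an approximate value function. Williams and Baird~\cite{williams} bounded the loss of a greedy policy by a Bellman residual. Munos~\cite{munos} gave a pointwise version that involves only the optimal and the greedy policy, and de Farias and Van Roy~\cite{defarias} absorbed residuals into a multiple of a Lyapunov function. The telescoping identity behind such bounds is familiar from the performance difference lemma~\cite{kakade}; see~\cite{hansson} for a recent use in stochastic shortest path problems.

Our method comes from this second line of work, and our only lemma is a standard residual bound, which we prove in full. The contributions are the following:
\begin{itemize}
\item We prove every part of~\cite[Theorem~1]{bmno} directly from this lemma. The reason this is possible is that each mismatch in the theorem is evaluated at an optimal value function, where it controls a Bellman residual, and each policy is needed for only one side of an inequality.
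\item The proof yields a stronger statement. Assumption~3 of~\cite{bmno} is unnecessary, and one coefficient falls from $(1+\gamma\kappa)/(1-\gamma\kappa)^2$ to $1/(1-\gamma\kappa)$, where $\gamma$ is the discount factor and $\kappa$ is the drift constant.
\item We show by example that none of the resulting coefficients can be lowered in general, and that Assumption~4 of~\cite{bmno} cannot be omitted.
\end{itemize}

\subsubsection*{Notation}
Notation and assumption numbers follow the arXiv version of~\cite{bmno}. Inequalities between functions are pointwise. For a stochastic kernel $Q$, we write $[Qf](s)=\int f(s')Q(ds'\mid s)$, and $Q^t$ is the $t$-th iterate of $Q$.

\section{Preliminaries}
\subsection{Markov decision processes}
An MDP $\M=\langle\mathcal S,\mathcal A,P,c,\gamma\rangle$ consists of Borel state and action spaces, a transition kernel $P(ds'\mid s,a)$, a measurable real cost $c(s,a)\ge c_{\min}>-\infty$, and a discount factor $\gamma\in(0,1)$. A policy is a stochastic kernel $\pi(da\mid s)$, and its value function is
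\[
 V^\pi(s)=\mathbb E^\pi\biggl[\sum_{t=1}^\infty\gamma^{t-1}c(S_t,A_t)\biggm|S_1=s\biggr].
\]
Let $c_\pi(s)$ and $P_\pi(\cdot\mid s)$ be the averages of $c(s,a)$ and $P(\cdot\mid s,a)$ under $\pi(da\mid s)$.

\subsection{Dynamic programming solvability}
Fix a measurable weight $w\colon\mathcal S\to[1,\infty)$ and set $\|v\|_w=\sup_s|v(s)|/w(s)$. Let $\mathcal V_w$ be the set of measurable $v\ge c_{\min}/(1-\gamma)$ with $\|v\|_w<\infty$.

\begin{definition}[Bellman operators]
Set $\B^\pi v=c_\pi+\gamma P_\pi v$ and
\[
 [\B^\star v](s)=\inf_{a\in\mathcal A}\Bigl\{c(s,a)+\gamma\int v(s')P(ds'\mid s,a)\Bigr\}.
\]
The \emph{greedy} policies for $v$ form the set $\mathcal G(v)=\{\pi:\B^\pi v=\B^\star v\}$.
\end{definition}
An infimum is at most an average, so $\B^\star v\le\B^\pi v$ for every policy $\pi$ and every $v\in\mathcal V_w$.

\begin{definition}[DP-solvability]
The model $\M$ is \emph{DP-solvable} if $\B^\star$ maps $\mathcal V_w$ into itself and some policy has a value function $\Vs\in\mathcal V_w$ that satisfies $\Vs=\B^\star\Vs$ and $\Vs\le V^\pi$ for all $\pi$.
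\end{definition}

\subsection{Weighted-norm stability}
Fix $\kappa>0$ with $\gamma\kappa<1$, and write
\[
 H=\frac1{1-\gamma\kappa}.
\]

\begin{definition}[Stable policies]
The set $\Pi_S(\kappa,w)$ of \emph{stable} policies consists of those $\pi$ with $\|c_\pi\|_w<\infty$ and $P_\pi w\le\kappa w$.
\end{definition}

\begin{lemma}[Residual bound]\label{lem:residual}
Let $\pi\in\Pi_S(\kappa,w)$, $v\in\mathcal V_w$, and $\varepsilon\ge0$. Then
\begin{align*}
 \B^\pi v-v\le\varepsilon w&\implies V^\pi-v\le H\varepsilon w,\\
 v-\B^\pi v\le\varepsilon w&\implies v-V^\pi\le H\varepsilon w.
\end{align*}
\end{lemma}
The proof is in Appendix~\ref{app:residual}.

\section{Problem formulation and approximation bounds}
\subsection{Model approximation in MDPs}
Let $\hM=\langle\mathcal S,\mathcal A,\hat P,\hat c,\gamma\rangle$ be an approximation of $\M$, and take $c_{\min}$ to be a lower bound for both costs. A hat marks an object that belongs to $\hM$. In particular, $V^{\hp}$ is the value of $\hp$ in the true model. The standing hypotheses of~\cite{bmno} are the following.

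\begin{assumption}\label{ass:dp}
Each of the two models is DP-solvable.
\end{assumption}

\begin{assumption}\label{ass:stable}
There are policies
\begin{align*}
 \ps&\in\mathcal G(\Vs)\cap\Pi_S(\kappa,w),\\
 \hp&\in\hat{\mathcal G}(\hV)\cap\Pi_S(\kappa,w)\cap\hat\Pi_S(\kappa,w).
\end{align*}
\end{assumption}

Fix any such pair. By definition,
\begin{equation}\label{eq:fixed}
\begin{aligned}
 \Vs&=\B^\star\Vs=\B^{\ps}\Vs,\\
 \hV&=\hB^\star\hV=\hB^{\hp}\hV.
\end{aligned}
\end{equation}
Lemma~\ref{lem:residual} with $\varepsilon=0$ then gives $V^{\ps}=\Vs$ and $\hat V^{\hp}=\hV$, so each policy is optimal in its own model. The problem is to bound $\|V^{\hp}-\Vs\|_w$.

\subsection{Approximation bounds}
Two more hypotheses appear in~\cite[Theorem~1]{bmno}. We record the first only for comparison.

\begin{assumption}\label{ass:three}
There is a policy $\mu^\star\in\mathcal G(\hV)\cap\Pi_S(\kappa,w)$.
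\end{assumption}

\begin{assumption}\label{ass:four}
There is a policy $\hmu\in\hat{\mathcal G}(\Vs)\cap\hat\Pi_S(\kappa,w)$.
\end{assumption}

\begin{definition}[Bellman mismatch functionals]
For $v\in\mathcal V_w$, $\pi\in\Pi_S(\kappa,w)$, and $\hat\pi\in\hat\Pi_S(\kappa,w)$, set
\[
 \D^{\pi,\hat\pi}v=\|\B^\pi v-\hB^{\hat\pi}v\|_w,
 \quad
 \D^\star v=\|\B^\star v-\hB^\star v\|_w,
\]
and abbreviate $\D^{\pi,\pi}$ to $\D^\pi$.
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:dp} and~\ref{ass:stable} hold.
\begin{enumerate}
\item Both for $v=\hV$ and for $v=\Vs$,
\[
 \|V^{\hp}-\Vs\|_w\le\frac1{1-\gamma\kappa}\bigl[\D^{\hp}v+\D^{\ps,\hp}v\bigr].
\]
\item With no further hypothesis,
\[
 \|V^{\hp}-\Vs\|_w\le\frac1{1-\gamma\kappa}\bigl[\D^{\hp}\hV+\D^\star\hV\bigr].
\]
\item If Assumption~\ref{ass:four} also holds, then
\[
 \|V^{\hp}-\Vs\|_w\le\frac{\D^{\hp}\Vs}{1-\gamma\kappa}
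 +\frac{1+\gamma\kappa}{(1-\gamma\kappa)^2}\D^\star\Vs.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\begin{remark}
Theorem~\ref{thm:main} implies all of~\cite[Theorem~1]{bmno}, which differs from it in two places. In part~1 with $v=\Vs$, the term $\D^{\ps,\hp}\Vs$ there carries the additional factor $(1+\gamma\kappa)/(1-\gamma\kappa)>1$. Part~2 there also requires Assumption~\ref{ass:three}.
\end{remark}

\subsection{Discussion}
The proof in~\cite{bmno} identifies $V^\pi$ through Banach's fixed point theorem (Lemma~1 there), bounds the policy error (Lemma~2), proves four bounds on $\|\Vs-\hV\|_w$ (Lemma~3), and combines these through two decompositions of the loss. Here Lemma~\ref{lem:residual} comes straight from the series that defines $V^\pi$, and three observations remove most of the remaining work.

First, the loss is nonnegative and equals $(V^{\hp}-\hV)+(\hV-V^{\ps})$. It suffices to bound each summand from above, and each involves a single policy. In~\cite{bmno}, Assumption~\ref{ass:three} serves to bound the second summand from below, which is not needed.

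Second, $V^{\hp}$ can be compared with $\Vs$ directly, because the two mismatches in part~1 together bound the residual $\B^{\hp}\Vs-\Vs$. The extra factor in~\cite{bmno} comes from passing through $\hV$.

Third, part~3 is a consequence of the improved part~1, since Assumption~\ref{ass:four} implies
\begin{equation}\label{eq:convert}
 \D^{\ps,\hp}\Vs\le\frac{1+\gamma\kappa}{1-\gamma\kappa}\,\D^\star\Vs.
\end{equation}
This is the only step that needs a bound on $\|\Vs-\hV\|_w$. That bound, and the choice of the two policies that give it, are those of~\cite[Lemma~3, part~3]{bmno}. We rederive it from Lemma~\ref{lem:residual}.

\section{Some instances of the main result}
The examples below play no part in the proof. In both, $\mathcal S=\mathcal A=\{0,1\}$ and $\kappa=1$, so $H=1/(1-\gamma)$ and $(1+\gamma)H=2H-1$. The dynamics are $S_{t+1}=S_t$ in $\M$ and $S_{t+1}=\max\{S_t,A_t\}$ in $\hM$. The models are finite, so Assumption~\ref{ass:dp} holds. We write a function $v$ as the pair $(v(0),v(1))$, and $\pi_a$ is the policy that always plays $a$.

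\subsection{Equality in all four bounds}
Take $w\equiv1$, so that every policy is stable. Let $c(0,1)=2H$ and $c=0$ elsewhere, and let
\[
 \hat c(0,0)=1,\quad \hat c(0,1)=2H-1,\quad \hat c(1,\cdot)=-1.
\]
Then $\Vs=(0,0)$ and $\hV=(H,-H)$, and we may take $\ps=\pi_0$ and $\hp=\pi_1$. The loss is $V^{\hp}-\Vs=(2H^2,0)$, and the mismatches are as follows.
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
 $v$ & $\D^{\hp}v$ & $\D^{\ps,\hp}v$ & $\D^\star v$\\
\midrule
 $\hV$ & $2H-1$ & $1$ & $1$\\
 $\Vs$ & $1$ & $2H-1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Each of the four bounds in Theorem~\ref{thm:main} equals $2H^2$. All the mismatches are positive, so for $\kappa=1$ and any $\gamma$, no coefficient in the theorem can be lowered while the others are kept. By comparison, the second bound of~\cite[Theorem~1, part~1]{bmno} equals $H+H(2H-1)^2$.

\subsection{Failure of part 3 without Assumption~\ref{ass:four}}
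Take $w=(1,L)$ with $L>1$. Let $c(0,0)=\hat c(0,0)=\gamma$ and $\hat c(1,\cdot)=1$, and let all other costs be zero. Then $\Vs=(0,0)$ and $\hV=(\gamma H,H)$, and we may take $\ps=\pi_1$ and $\hp=\pi_0$. The kernels $P_{\ps}$, $P_{\hp}$, and $\hat P_{\hp}$ are the identity, so Assumption~\ref{ass:stable} holds. Assumption~\ref{ass:four} fails, because a policy in $\hat{\mathcal G}(\Vs)$ must play action~$1$ in state~$0$, which in $\hM$ raises the weight from $1$ to $L$.

Here $\|V^{\hp}-\Vs\|_w=\gamma H$, while $\D^{\hp}\Vs=\D^\star\Vs=1/L$. Letting $L\to\infty$ shows that, without Assumption~\ref{ass:four}, part~3 fails for any coefficients that depend only on $\gamma$ and $\kappa$.

\section{Conclusion}
The four model approximation bounds of~\cite[Theorem~1]{bmno} follow from a one-sided residual bound for a single stable policy. Three of them need stability only for the two optimal policies. The fourth follows from one of those three when the policy $\hmu$ is also stable. The later results of~\cite{bmno} on affine cost transformations and integral probability metrics are deduced there from that theorem, so the present proof can serve as their starting point as well.

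\appendices

\section{Proof of Lemma~\ref{lem:residual}}\label{app:residual}
Tonelli's theorem, applied to $c-c_{\min}\ge0$, gives $V^\pi=\sum_{t\ge0}\gamma^tP_\pi^tc_\pi$. Stability gives $P_\pi^tw\le\kappa^tw$, and hence
\begin{equation}\label{eq:geometric}
 \sum_{t\ge0}\gamma^tP_\pi^tw\le Hw.
\end{equation}
Since $|c_\pi|$ and $|v|$ are at most constant multiples of $w$, the following series converge absolutely at each state, and
\begin{align*}
 \sum_{t\ge0}\gamma^tP_\pi^t(\B^\pi v-v)
 &=V^\pi+\sum_{t\ge0}\bigl(\gamma^{t+1}P_\pi^{t+1}v-\gamma^tP_\pi^tv\bigr)\\
 &=V^\pi-v.
\end{align*}
Each $P_\pi^t$ is linear and preserves inequalities, so both implications follow from~\eqref{eq:geometric}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Since $V^{\hp}\ge\Vs$, it suffices to bound $V^{\hp}-\Vs$ from above by the stated multiples of $w$.

\subsection{Proof of parts 1 and 2}
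For the two bounds in terms of $\hV$, put
\[
 \varepsilon_1=\D^{\hp}\hV,\qquad
 \varepsilon_2=\min\{\D^{\ps,\hp}\hV,\ \D^\star\hV\}.
\]
From $\hV=\hB^{\hp}\hV=\hB^\star\hV$ and $\B^{\ps}\hV\ge\B^\star\hV$, we get
\[
 \B^{\hp}\hV-\hV\le\varepsilon_1w,\qquad
 \hV-\B^{\ps}\hV\le\varepsilon_2w.
\]
Lemma~\ref{lem:residual}, applied in $\M$ to $\hp$ and to $\ps$, now gives both bounds:
\[
 V^{\hp}-\Vs=(V^{\hp}-\hV)+(\hV-V^{\ps})\le H(\varepsilon_1+\varepsilon_2)w.
\]

For the bound in terms of $\Vs$, use $\Vs=\B^{\ps}\Vs$ to write
\begin{align*}
 \B^{\hp}\Vs-\Vs
 &=(\B^{\hp}\Vs-\hB^{\hp}\Vs)+(\hB^{\hp}\Vs-\B^{\ps}\Vs)\\
 &\le(\D^{\hp}\Vs+\D^{\ps,\hp}\Vs)\,w,
\end{align*}
and apply Lemma~\ref{lem:residual} in $\M$ to $\hp$.

\subsection{Proof of part 3}
By part~1, it suffices to prove~\eqref{eq:convert}. Put $u=\hV-\Vs$ and $\varepsilon=\D^\star\Vs=\|\Vs-\hB^\star\Vs\|_w$. Since $\hB^{\hp}\Vs\ge\hB^\star\Vs=\hB^{\hmu}\Vs$, we have
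\[
 \Vs-\hB^{\hp}\Vs\le\varepsilon w,\qquad
 \hB^{\hmu}\Vs-\Vs\le\varepsilon w.
\]
Apply Lemma~\ref{lem:residual} in $\hM$ to $\hp$ and to $\hmu$. As $\hat V^{\hp}=\hV\le\hat V^{\hmu}$, this gives $|u|\le H\varepsilon w$. Finally, by~\eqref{eq:fixed},
\[
 \hB^{\hp}\Vs-\B^{\ps}\Vs=u-\gamma\hat P_{\hp}u.
\]
Because $\hat P_{\hp}w\le\kappa w$, the right side has weighted norm at most $(1+\gamma\kappa)H\varepsilon$. This is~\eqref{eq:convert}. \qed

\end{document}
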